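# Multilevel Fair Allocation beyond Pessimistic Envy-Freeness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Indivisible goods are passed down a weighted tree whose leaves have additive utilities and whose internal nodes are utilitarian. Lucet, Benabbou, Beynier and Maudet defined pessimistic, agnostic and optimistic versions of weighted envy-freeness up to one good (WEF1) in this model. Their algorithm guarantees the first and gives no approximation of the other two. We give a polynomial-time algorithm that is exactly agnostic WEF1, at any height, when the children of each non-root node have equal weights. When these weights differ by a factor of at most $\rho$, it is a $1/(\rho+1)$-approximation. No factor above $1/\rho$ can be guaranteed, even for normalized utilities, which answers their open question. A second algorithm keeps the pessimistic guarantee on every instance and adds, for each subtree, the best worst-case optimistic factor compatible with it. Finally, agnostic envy-freeness up to one transfer is achievable for all weights.

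## 1 Introduction

Many organizations hand out indivisible resources in stages. A ministry splits equipment among universities, each university splits its share among departments, and so on down to the users. At each stage, the recipients compare their shares with those of their siblings.

Lucet et al. [10] model this by a weighted tree in which a node's utility is the total utility of its leaves. A node may evaluate each good of a sibling through its worst leaf, a weighted average of its leaves, or its best leaf. This gives three increasingly strong notions: M[pess]-WEF1, M[agno]-WEF1 and M[opt]-WEF1.

Their main guarantee for general additive utilities is that the Multilevel Weighted Round Robin (MWRR) is M[pess]-WEF1 [10, Theorem 4]. This says nothing about a node if each good is worthless to one of its leaves. For the agnostic notion, their theorems on general utilities are negative. A fair allocation may not exist, and MWRR achieves no approximation, even on a complete binary tree with equal sibling weights. They leave existence under normalized utilities open.

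We show that agnostic fairness is limited by the imbalance between sibling weights, whatever the height of the tree, and we quantify this limit.

**Related work.** Weighted Round Robin (WRR) and WEF1 are due to Chakraborty et al. [5]. For two levels, with group weights equal to group sizes, Scarlett et al. [11] obtain a $1/3$-approximation of the agnostic notion. They also require EF1 between all leaves, whereas here only siblings are compared. Top-down algorithms appear in [9] for matroid-rank utilities, and in [7] for two levels when a group's utility does not depend on how its bundle is divided. Our counting functions are seat counts of the level-by-level Adams method studied in [12].

We borrow several monolevel ideas. Iterated maximum-weight matchings come from Brustle et al. [3]. The welfare inequality used in Section 3 is essentially that of Bei et al. [2, Lemma 3.6]. The greedy choice of an agent–good pair comes from Bu et al. [4]. The notions of Section 4.5 adapt those of [6], and that section uses the lottery of Hoefer et al. [8] (see also [1]).

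**Contributions.** All results concern complete allocations and additive utilities. Let $\rho$ be the largest weight ratio between two siblings whose parent is not the root.

- A polynomial-time algorithm is exactly M[agno]-WEF1 when $\rho=1$, and is a $1/(\rho+1)$-approximation in general (Theorems 1 and 2, Corollary 1). No factor above $1/\rho$ can be guaranteed, even under normalized utilities (Theorem 5).
- If weights count leaves and each child of the root has at most $\ell$ leaves, the best factor lies between $4/(\ell+3)$ and $4/\ell$, for even $\ell\ge6$.
- For every weighted subtree, the factor obtained by its root is at least half the best possible. Here "best" is the worst case over utilities and the surrounding tree, among allocations that are WEF1 for nodes whose leaves have identical utilities (Theorem 4).
- A greedy variant of MWRR is M[pess]-WEF1 on every instance and attains the best optimistic factor in the same sense. It also comes within a logarithmic factor of the agnostic guarantee of Theorem 2 (Theorem 3).
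- Agnostic envy can always be eliminated by transferring one good. Neither the removal nor the addition can be reduced to a fraction of a good (Theorem 6).

The main technical step is Lemma 5, which prevents the losses at successive levels from multiplying.

## 2 Model

We use the model of [10].

**Hierarchical structure.** The agents are the nodes of a rooted tree $\mathcal T$, and node $j$ has weight $w_j>0$. We write $\mathcal C(j)$ for its children, $\mathcal T_j$ for its subtree, and $\mathcal L(j)$ for the leaves of $\mathcal T_j$. For $c\in\mathcal C(p)$, let
$$W(c,p)=\frac{w_c}{\sum_{k\in\mathcal C(p)}w_k}.$$
For $c\in\mathcal T_j$, let $W(c,j)$ be the product of these shares along the path from $j$ to $c$, with $W(j,j)=1$. For $A\subseteq\mathcal L(j)$, let $W(A,j)=\sum_{x\in A}W(x,j)$. Thus $W(\mathcal L(j),j)=1$.

Node $j$ is *even* if the children of each internal node of $\mathcal T_j$ have equal weights. Leaves are even. The ratio $\rho$ is as in the introduction, with $\rho=1$ if there is no such pair of siblings. *Leaf-count weights* are $w_j=|\mathcal L(j)|$.

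**Allocations.** An allocation $\pi$ gives the whole set $\mathcal G$ of goods to the root. For each internal node $p$, the bundles $\pi(c)$ with $c\in\mathcal C(p)$ partition $\pi(p)$. All allocations in this paper are therefore complete.

**Utility model.** Each leaf $x$ has a nonnegative additive utility $u_x$, and
$$v_j(\pi)=\sum_{x\in\mathcal L(j)}u_x(\pi(x)).$$
Utilities are *normalized* if $u_x(\mathcal G)$ is the same for all leaves. Running times refer to rational inputs.

**Estimated utility functions.** The pessimistic, agnostic and optimistic estimates of $j$ are the additive functions given by
$$\check v_j(g)=\min_{x\in\mathcal L(j)}u_x(g),\qquad \bar v_j(g)=\sum_{x\in\mathcal L(j)}W(x,j)u_x(g),\qquad \hat v_j(g)=\max_{x\in\mathcal L(j)}u_x(g).$$
We have $\check v_j\le\bar v_j\le\hat v_j$, and for an internal node $p$,
$$\bar v_p=\sum_{c\in\mathcal C(p)}W(c,p)\,\bar v_c.\tag{1}$$

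**Fairness.** We state the definition node by node.

**Definition 1.** Let $\mathcal E\in\{\text{pess},\text{agno},\text{opt}\}$, let $\tilde v$ be the corresponding estimate, and let $\alpha>0$. A non-root node $j$ is *$\alpha$-$\mathcal E$-WEF1* in $\pi$ if, for every sibling $k$ with $\pi(k)\ne\emptyset$, some $g\in\pi(k)$ satisfies
$$\frac{v_j(\pi)}{w_j}\ge\alpha\,\frac{\tilde v_j(\pi(k)\setminus\{g\})}{w_k}.$$
The allocation is *$\alpha$-M[$\mathcal E$]-WEF1* if this holds for all non-root nodes. We omit $\alpha$ when it equals 1.

A node is *homogeneous* if all its leaves have the same utility function. Its three estimates then coincide, and we simply speak of it being WEF1.

**Slots.** At an internal node $p$, the *slot* $(c,t)$ is the place of the $t$-th good given to child $c$. Its *date* is $(t-1)/w_c$. WRR fills slots in nondecreasing order of date. The slots with a common date form a *round*, so the first round contains one slot of each child.

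## 3 Equal sibling weights

The Multilevel Matching Round Robin (MMRR) is defined for arbitrary weights. It fixes the whole bundle of a node before dividing it, and fills each round by a matching.

**Algorithm 1 (MMRR).** Process the internal nodes from the root downwards. At node $p$, set $R=\pi(p)$ and repeat the following while $R\ne\emptyset$.

1. Let $B$ be the set of children having a slot in the next round.
2. If $|R|<|B|$, add dummy goods of value zero to $R$ until $|R|=|B|$.
3. Find an injection $\sigma:B\to R$ maximizing $\sum_{c\in B}\bar v_c(\sigma(c))$.
4. Give $\sigma(c)$ to each $c\in B$, and remove these goods from $R$.

Delete the dummies before moving to the next node.

MMRR solves at most $|\mathcal G|$ assignment problems per node, so it runs in polynomial time. We first isolate the inequality behind WRR [5], with a continuous proof in the style of [13].

**Lemma 1.** *Let $j,k$ be siblings, $f$ a nonnegative additive function, and $h_1,\dots,h_s$ distinct goods. Let $z_1,z_2,\ldots\ge0$ satisfy $f(h_i)\le z_t$ whenever slot $(j,t)$ has a strictly earlier date than slot $(k,i)$. Then*
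$$\frac{\sum_t z_t}{w_j}\ge\frac{f(\{h_2,\dots,h_s\})}{w_k}.$$

*Proof.* For $\tau>0$, put $z(\tau)=z_{\lceil\tau w_j\rceil}$. The integral of $z$ is the left-hand side. Let $2\le i\le s$ and $(i-2)/w_k<\tau\le(i-1)/w_k$. Then $t=\lceil\tau w_j\rceil$ satisfies $(t-1)/w_j<\tau\le(i-1)/w_k$, so $z(\tau)\ge f(h_i)$. Integrate over these disjoint intervals. ∎

**Lemma 2.** *Let $\pi$ be the output of MMRR and $j$ a non-root node. If $v_j(\pi)\ge\alpha\,\bar v_j(\pi(j))$, then $j$ is $\alpha$-agno-WEF1.*

*Proof.* Let $h_1,\dots,h_s$ be the goods of a sibling $k$, in slot order. Let $z_t$ be the $\bar v_j$-value of the good in slot $(j,t)$, or zero if that slot is unfilled. If $(j,t)$ has an earlier date than $(k,i)$, then $h_i$ was available and left unmatched in the round of $(j,t)$. The matching was optimal, so $\bar v_j(h_i)\le z_t$. Lemma 1 gives
$$\bar v_j(\pi(j))/w_j\ge\bar v_j(\pi(k)\setminus\{h_1\})/w_k,$$
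and the claim follows. ∎

**Theorem 1.** *In the output of MMRR, every even node $j$ satisfies $v_j(\pi)\ge\bar v_j(\pi(j))$. Hence, if $\rho=1$, MMRR returns an M[agno]-WEF1 allocation. The children of the root may have arbitrary weights.*

*Proof.* We use induction on height; equality holds at leaves. Let $j$ be even with $d$ children. Every round contains all children. If a round allocates the set $S$, its matching is at least as good as a uniformly random bijection from $\mathcal C(j)$ to $S$. By (1), that bijection has expected value $\frac1d\sum_c\bar v_c(S)=\bar v_j(S)$. The children are even, so summing over rounds gives
$$v_j(\pi)=\sum_c v_c(\pi)\ge\sum_c\bar v_c(\pi(c))\ge\bar v_j(\pi(j)).$$
If $\rho=1$, all non-root nodes are even, and Lemma 2 applies. ∎

This covers the tree on which MWRR has no approximation guarantee [10, Theorem 7]. It also covers every tree of height two with leaf-count weights.

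## 4 General weights

### 4.1 The factors of a subtree

For $c\in\mathcal C(p)$ and an integer $t\ge1$, define
$$K_c(t)=t+\sum_{k\in\mathcal C(p)\setminus\{c\}}\Big\lceil\frac{tw_k}{w_c}\Big\rceil,\qquad K_c^+(t)=t+\sum_{k\in\mathcal C(p)\setminus\{c\}}\Big(\Big\lfloor\frac{tw_k}{w_c}\Big\rfloor+1\Big).$$
Set $K_c(0)=K_c^+(0)=0$. Both functions are strictly increasing. For $t\ge1$, they count slots at $p$:

- exactly $K_c(t)$ slots have a date strictly earlier than that of $(c,t+1)$;
- exactly $K_c^+(t)+1$ slots have a date no later than that of $(c,t+1)$.

We compose these functions along paths. Let $K_{j,j}$ be the identity, and let $K_{c,j}=K_b\circ K_{c,b}$ when $b\in\mathcal C(j)$ and $c\in\mathcal T_b$. Define $K^+_{c,j}$ in the same way.

**Definition 2.** For a node $j$, let
$$\alpha_j^*=\min_{c\in\mathcal T_j}\frac1{W(c,j)K_{c,j}(1)},\qquad \alpha_j=\min_{c\in\mathcal T_j}\frac1{W(c,j)K^+_{c,j}(1)},\qquad \beta_j=\min_{x\in\mathcal L(j)}\frac1{K_{x,j}(1)}.$$

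**Example 1.** Let $j$ have two leaf children $x,x'$ of weights 2 and 1. Then $K_x(1)=2$ and $K_{x'}(1)=3$, so $\alpha_j^*=3/4$ and $\beta_j=1/3$. The value $3/4$ arises because $x$ gets one of the first two goods, although its share of them is $4/3$.

The following estimates are proved in Appendix A.

**Lemma 3.** *For every node $j$:*

1. *$K_{c,j}(t)\le tK_{c,j}(1)$ and $K^+_{c,j}(t)\le tK^+_{c,j}(1)$ for all $c\in\mathcal T_j$ and integers $t\ge0$.*
2. *$\alpha_j^*/2\le\alpha_j\le\alpha_j^*\le1$. Moreover, $\alpha_j=\alpha_j^*$ for Lebesgue-almost all weights, and $\alpha_j^*=1$ if and only if $j$ is even.*
3. *If $j$ is not the root, then $\alpha_j\ge1/(\rho+1)$.*
4. *With leaf-count weights, $\beta_j=1/|\mathcal L(j)|$, and $\alpha_j\ge4/(\ell+3)$ whenever $\ell\ge\max\{5,|\mathcal L(j)|\}$.*

### 4.2 The agnostic guarantee

**Theorem 2.** *For arbitrary weights, every non-root node $j$ is $\alpha_j$-agno-WEF1 in the output of MMRR. If all children of $j$ are even, then $j$ is $\alpha_j^*$-agno-WEF1. If $j$ is homogeneous, then it is WEF1.*

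Together with Lemma 3, this gives bounds that do not depend on the height.

**Corollary 1.** *MMRR returns a $\frac1{\rho+1}$-M[agno]-WEF1 allocation. With leaf-count weights and at most $\ell$ leaves below each child of the root, where $\ell\ge5$, the allocation is also $\frac4{\ell+3}$-M[agno]-WEF1.*

A direct induction on $\bar v_p(\pi(p))$ would lose a factor at each level, such as the $3/4$ of Example 1. We use instead an ordered weighted sum, which records that no loss occurs when a node receives a single good. For an integer $r\ge0$, let
$$F_p(r)=\min\Big\{\frac t{W(c,p)}:\ c\in\mathcal T_p,\ t\in\mathbb Z_{\ge0},\ K^+_{c,p}(t)\ge r\Big\}.$$
As Lemma 5 will show, $p$ obtains utility at least $F_p(r)$ from $r$ goods of agnostic value 1. At a leaf, $F_p(r)=r$.

**Lemma 4.** *The function $F_p$ is nondecreasing, $F_p(1)=1$, and $\alpha_pr\le F_p(r)\le r$. For every $c\in\mathcal C(p)$ and integer $t\ge0$,*
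$$W(c,p)\,F_p(K_c^+(t))\le F_c(t).\tag{2}$$

*Proof.* Monotonicity is immediate. The choice $c=p$, $t=r$ gives $F_p(r)\le r$. Every choice feasible for $r=1$ has $t\ge1$, so $F_p(1)=1$. By Lemma 3(1), every feasible choice has $t\ge r/K^+_{c,p}(1)$, so $F_p(r)\ge\alpha_pr$.

For (2), let $(e,t')$ attain $F_c(t)$. Then $K^+_{e,p}(t')=K_c^+(K^+_{e,c}(t'))\ge K_c^+(t)$. Hence $F_p(K_c^+(t))\le t'/W(e,p)=F_c(t)/W(c,p)$. ∎

For a nonincreasing, nonnegative, finitely supported sequence $z$, define
$$\Phi_p(z)=\sum_{r\ge1}\big(F_p(r)-F_p(r-1)\big)z_r=\int_0^\infty F_p\big(|\{r:z_r>\theta\}|\big)\,d\theta.$$
The first expression shows that $\Phi_p$ is linear and monotone. The second, with Lemma 4, gives
$$\alpha_p\sum_rz_r\le\Phi_p(z)\le\sum_rz_r.\tag{3}$$
For a bundle $S$, let $\Phi_p(S)$ be $\Phi_p$ applied to the values $\bar v_p(g)$, $g\in S$, in nonincreasing order and followed by zeros. Dummy goods do not affect it.

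**Prices.** Fix an internal node $p$ with $\pi(p)\neq\emptyset$, and consider one of its rounds. Values are nonnegative and $|R|\ge|B|$, so $\sigma$ has maximum weight among all matchings. Linear programming duality for bipartite matching gives numbers $y_c\ge0$ for $c\in B$ and prices $q_g\ge0$ for $g\in R$ such that
$$y_c+q_g\ge\bar v_c(g),$$
with equality on matched pairs and $q_g=0$ on unmatched goods. Subtract the least price of a matched good from all matched goods, and add it to all $y_c$. These properties are preserved, and some matched good now has price zero.

List the goods allocated at $p$, dummies included, as $g_1,\dots,g_s$. Order them by round, and within a round by nonincreasing price. Let $q_r$ be the price of $g_r$ in its own round. The last good of each round has price zero.

For a filled slot $(c,t)$, let $y_{c,t}$ be its dual value and $a_{c,t}$ the $\bar v_c$-value of its good. Set both to zero for unfilled slots. Then:

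- **(P1)** For a filled slot, $a_{c,t}-y_{c,t}$ is the price of its good.
- **(P2)** If $g_r$ is in the round of $(c,t)$, then $\bar v_c(g_r)\le y_{c,t}+q_r$. If it is in a later round, then $\bar v_c(g_r)\le y_{c,t}$.

In particular, $a_{c,1}\ge y_{c,1}\ge a_{c,2}\ge y_{c,2}\ge\cdots$.

**Lemma 5.** *In the output of MMRR, $v_p(\pi)\ge\Phi_p(\pi(p))$ for every node $p$.*

*Proof.* Equality holds at leaves and for empty bundles. By induction, it suffices to prove
$$\Phi_p(\pi(p))\le\sum_{c\in\mathcal C(p)}\Phi_c(\pi(c))$$
for an internal node $p$ with a nonempty bundle.

Let $d=|\mathcal C(p)|$, and let $q'=(q_1,\dots,q_d,0,0,\dots)$ list the prices of the first round. For each child $c$, define a sequence $Y^c$ by
$$Y_r^c=y_{c,t}\quad\text{for }K_c^+(t-1)<r\le K_c^+(t).$$
All these sequences are nonincreasing. We claim that
$$\bar v_c(g_r)\le q'_r+Y^c_r\qquad(1\le r\le s).\tag{4}$$
Let $t$ be the index defining $Y_r^c$. If $t=1$, then (4) is (P2) for the first round. If $t\ge2$, the round of $(c,t)$ ends at position $K_c^+(t-1)+1\le r$. So $g_r$ is either the last good of that round, which has price zero, or belongs to a later round. In both cases (P2) gives $\bar v_c(g_r)\le y_{c,t}$.

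By (1) and (4),
$$\bar v_p(g_r)\le q'_r+\sum_cW(c,p)Y_r^c.$$
The right-hand side is nonincreasing in $r$, so only $g_1,\dots,g_{r-1}$ can have a $\bar v_p$-value above its $r$-th term. That term therefore bounds the $r$-th largest value in $\pi(p)$. Monotonicity and linearity give
$$\Phi_p(\pi(p))\le\Phi_p(q')+\sum_cW(c,p)\,\Phi_p(Y^c).$$

By (3) and (P1), $\Phi_p(q')\le\sum_c(a_{c,1}-y_{c,1})$. If exactly $t$ terms of $(y_{c,i})_i$ exceed $\theta$, then exactly $K_c^+(t)$ terms of $Y^c$ do. Integrating (2) over $\theta$ thus gives $W(c,p)\Phi_p(Y^c)\le\Phi_c((y_{c,i})_i)$. Hence
$$\Phi_p(\pi(p))\le\sum_c\Big(a_{c,1}-y_{c,1}+\Phi_c\big((y_{c,i})_i\big)\Big)\le\sum_c\Phi_c\big((a_{c,i})_i\big)=\sum_c\Phi_c(\pi(c)).$$
The second inequality uses $a_{c,i}\ge y_{c,i}$ and the fact that the first coefficient of $\Phi_c$ is $F_c(1)=1$. ∎

*Proof of Theorem 2.* Lemma 5 and (3) give $v_j(\pi)\ge\alpha_j\bar v_j(\pi(j))$. A homogeneous node has $v_j(\pi)=\bar v_j(\pi(j))$. Lemma 2 now proves the first and third assertions.

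For the second, we may assume that $j$ is internal and $\pi(j)\ne\emptyset$, since otherwise $v_j(\pi)=\bar v_j(\pi(j))$. Use the prices at $p=j$. Given a child $c$ and a position $r$, put $t=\lceil r/K_c(1)\rceil$. Then $r>(t-1)K_c(1)\ge K_c(t-1)$, so $g_r$ lies in the round of $(c,t)$ or later. By (P2), $\bar v_c(g_r)\le y_{c,t}+q_r$. Summing over $r$ gives
$$\frac{\bar v_c(\pi(j))}{K_c(1)}\le\sum_ty_{c,t}+\frac{\sum_rq_r}{K_c(1)}.$$
We have $\alpha_j^*W(c,j)\le1/K_c(1)\le W(c,j)$. Summing over $c$, and using (1) and (P1), we obtain
$$\alpha_j^*\,\bar v_j(\pi(j))\le\sum_{c,t}y_{c,t}+\sum_rq_r=\sum_c\bar v_c(\pi(c)).$$
If all children are even, the last sum is at most $v_j(\pi)$ by Theorem 1. Apply Lemma 2. ∎

### 4.3 Keeping the pessimistic guarantee

When $\rho>1$, we do not claim that MMRR is M[pess]-WEF1. To keep that property, we return to MWRR and change its tie-breaking rule.

**Algorithm 2 (Greedy MWRR).** Start with empty bundles below the root. Call a leaf *eligible* if every non-root node $b$ on the path to it, the leaf included, minimizes $|\pi(b)|/w_b$ among the children of its parent. While goods remain, choose an eligible leaf $x$ and a remaining good $g$ maximizing $u_x(g)$. Give $g$ to $x$ and to its ancestors.

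An eligible leaf always exists, and the algorithm runs in polynomial time. At every internal node, it fills slots in nondecreasing order of date.

**Theorem 3.** *For arbitrary weights, Greedy MWRR returns an M[pess]-WEF1 allocation in which every non-root node $j$ is both $\beta_j$-opt-WEF1 and $\frac{\alpha_j}{1+\ln(1/\beta_j)}$-agno-WEF1.*

A *pick of $p$* is a step in which a leaf of $\mathcal T_p$ receives the good.

**Lemma 6.** *Suppose that $p$ makes at least $r$ picks, and let $\emptyset\ne A\subseteq\mathcal L(p)$. Let $E_p(A,r)$ count those of its first $r$ picks at which some leaf of $A$ is eligible. Then*
$$E_p(A,r)\ge\beta_pr\qquad\text{and}\qquad E_p(A,r)\ge W(A,p)F_p(r).$$

*Proof.* At a pick of $p$, the eligibility conditions at $p$ and above hold. Only those strictly below $p$ need checking.

When the parent of $b$ has made exactly $K_b(t)$ picks, it has filled precisely the slots of date less than $t/w_b$. At that moment $b$ has $t$ goods and minimizes the weighted count among the children of its parent. Apply this down the path from $p$ to some $x\in A$. It follows that $x$ is eligible at pick number $K_{x,p}(t)+1$ of $p$, whenever that pick occurs. By Lemma 3(1), $K_{x,p}(t)\le t/\beta_p<r$ for every integer $0\le t<\beta_pr$. This proves the first inequality.

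We prove the second by induction on height. For a leaf, both sides equal $r$. Otherwise, let $p$ have $d$ children, and let $D$ be the set of those whose subtrees meet $A$.

Suppose $r\le d$. At a pick of $p$, all leaves below a child with no goods are eligible. Hence $E_p(A,r)\ge\min\{r,|D|\}$. Since $r\le d\le K_c^+(1)$, inequality (2) gives $W(c,p)F_p(r)\le1$ for every child $c$. Thus $W(A,p)F_p(r)\le|D|$. This quantity is also at most $r$, by Lemma 4.

Suppose $r>d$, and let $r_c\ge1$ of the first $r$ picks go to child $c$. Slot $(c,r_c+1)$ is then still unfilled, so $r\le K_c^+(r_c)$. With $A_c=A\cap\mathcal L(c)$, induction and (2) give
$$E_p(A,r)\ge\sum_{c\in D}E_c(A_c,r_c)\ge\sum_{c\in D}W(A_c,c)F_c(r_c)\ge W(A,p)F_p(r).\qquad∎$$

*Proof of Theorem 3.* Fix $j$. Let $R_r$ be the set of goods remaining just before its $r$-th pick, and let $a_r$ be the utility gained at that pick. Then $v_j(\pi)=\sum_ra_r$. For each estimate $\tilde v_j$, apply Lemma 1 with $z_r=\max_{g\in R_r}\tilde v_j(g)$, and $z_r=0$ beyond the last pick. For a sibling $k$ with first good $h_1$, this gives
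$$\frac{\sum_rz_r}{w_j}\ge\frac{\tilde v_j(\pi(k)\setminus\{h_1\})}{w_k}.$$
It remains to compare $\sum_rz_r$ with $v_j(\pi)$.

For the pessimistic estimate, $z_r\le a_r$ because the chosen leaf takes a favorite remaining good. This is the argument of [10].

For the other two, fix $\theta\ge0$ and put
$$\nu=|\{r:a_r>\theta\}|,\qquad A_r=\{x\in\mathcal L(j):\max_{g\in R_r}u_x(g)>\theta\}.$$
The integral of $\nu$ over $\theta$ is $v_j(\pi)$. If a leaf of $A_r$ is eligible at pick $r'\le r$, the greedy choice gives $a_{r'}>\theta$. So whenever $A_r\ne\emptyset$, Lemmas 4 and 6 give
$$r\le\nu/\beta_j,\qquad W(A_r,j)\le\frac{\nu}{\alpha_jr}.$$

For the optimistic estimate, it follows that
$$\sum_rz_r=\int_0^\infty|\{r:A_r\ne\emptyset\}|\,d\theta\le v_j(\pi)/\beta_j.$$

For the agnostic estimate, $z_r\le\sum_xW(x,j)\max_{g\in R_r}u_x(g)=\int_0^\infty W(A_r,j)\,d\theta$. Moreover,
$$\sum_rW(A_r,j)\le\nu+\sum_{\nu<r\le\nu/\beta_j}\frac\nu{\alpha_jr}\le\frac{1+\ln(1/\beta_j)}{\alpha_j}\,\nu.$$
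Integrating over $\theta$ completes the proof. ∎

### 4.4 On the optimality of the factors

Homogeneous nodes are WEF1 in every M[pess]-WEF1 allocation, and in the outputs of both our algorithms. Subject to this requirement, $\alpha_j^*$ and $\beta_j$ are upper bounds for every subtree.

**Theorem 4.** *Fix a weighted tree $\mathcal T_j$ and $\alpha>\alpha_j^*$. There is an instance, whose root has as children $j$ and one leaf, in which no allocation makes $j$ $\alpha$-agno-WEF1 while making all homogeneous non-root nodes WEF1. The same holds for $\alpha$-opt-WEF1 whenever $\alpha>\beta_j$.*

*Proof.* Fix $c\in\mathcal T_j$ and write $K=K_{c,j}(1)$. Give the new leaf weight $Qw_j$, for an integer $Q\ge2$, and take $(Q+1)K$ goods. The leaves of $\mathcal T_c$ value each good at 1. All other leaves value each good at $\varepsilon\in(0,1)$.

Consider an allocation in which all homogeneous non-root nodes are WEF1. Let $b$ lie on the path from $c$ to $j$, and suppose that it has at least $t+1$ goods, where $t\ge1$. Each sibling $k$ of $b$ is homogeneous, so it has at least $\lceil tw_k/w_b\rceil$ goods. The parent of $b$ therefore has at least $K_b(t)+1$ goods.

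Since $K_j(K)=(Q+1)K$, node $j$ has at most $K$ goods. Applying the same observation along the path shows that $c$ has at most one. Thus $v_j(\pi)\le1+\varepsilon K$, and the new leaf has at least $QK$ goods. Each good has $\bar v_j$-value at least $W(c,j)$. If $j$ is $\alpha$-agno-WEF1, then
$$\alpha\le\frac{1+\varepsilon K}{W(c,j)\,(K-1/Q)}.$$
Choose $c$ attaining $\alpha_j^*$. The inequality fails for large $Q$ and small $\varepsilon$.

For the optimistic notion, choose a leaf $c$ attaining $\beta_j$. Each good has $\hat v_j$-value 1, so the same bound holds without $W(c,j)$. ∎

So the optimistic factor in Theorem 3 is tight for every subtree. The agnostic factor in Theorem 2 is at least half the optimum. It is tight for almost all weights, and whenever the children of $j$ are even. Theorem 1 is sharp as well: by Lemma 3(2), any subtree that is not even rules out M[agno]-WEF1 in some instance.

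The next bound imposes no requirement on homogeneous nodes.

**Theorem 5.** *Let $\rho\ge1$, let $n\ge1$ be an integer, and let $\alpha>1/\rho+1/n$. There is an instance of height two, with ratio $\rho$ and normalized utilities, that has no $\alpha$-M[agno]-WEF1 allocation. If $\rho$ is an integer, there is also such an instance of height three with leaf-count weights and $\rho+n$ leaves below each child of the root.*

*Proof.* The root has $Q\ge3$ children of equal weight. Each has one *heavy* child of weight $\rho$ and $n$ *light* leaf children of weight 1. The heavy child is a leaf or, in the second version, the parent of $\rho$ leaves.

There are $m=(Q-1)(n+1)$ ordinary goods and one special good. Leaves in heavy subtrees value ordinary goods at 1 and the special good at 0. Light leaves value ordinary goods at $\varepsilon\in(0,1)$ and the special good at $m(1-\varepsilon)$. Every leaf has total value $m$.

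Suppose that $\pi$ is $\alpha$-M[agno]-WEF1. Among the $Q-1$ children of the root without the special good, some $j$ has at most $n+1$ goods. If its heavy child had two or more, a light leaf would have none and would violate Definition 1. Hence $v_j(\pi)\le1+\varepsilon(n+1)$.

Some sibling of $j$ has at least $\frac{m-n-1}{Q-1}=n+1-\frac{n+1}{Q-1}$ ordinary goods. Each has $\bar v_j$-value at least $\rho/(\rho+n)$. Therefore
$$\alpha\,\frac\rho{\rho+n}\Big(n-\frac{n+1}{Q-1}\Big)\le1+\varepsilon(n+1).$$
Since $\alpha\rho n/(\rho+n)>1$, this fails for large $Q$ and small $\varepsilon$. ∎

Taking $n$ large excludes every factor above $1/\rho$. Taking $\rho=n=\ell/2$ excludes every factor above $4/\ell$ for leaf-count weights and even $\ell$. Taking $\rho=2$, $n=3$ and $\alpha=1$ answers the question of [10]: an M[agno]-WEF1 allocation need not exist under normalized utilities.

### 4.5 Envy-freeness up to one transfer

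These impossibility results arise because WEF1 makes a heavy node wait for its light siblings. The multiplicative loss disappears if the removed good is also credited to the envious node.

**Definition 3.** For $\lambda,\mu\ge0$, an allocation is *M[agno]-WEF$(\lambda,\mu)$* if, for all siblings $j,k$ with $\pi(k)\ne\emptyset$, some $g\in\pi(k)$ satisfies
$$\frac{v_j(\pi)+\mu\,\bar v_j(g)}{w_j}\ge\frac{\bar v_j(\pi(k))-\lambda\,\bar v_j(g)}{w_k}.$$

At height one, this is the WEF$(\lambda,\mu)$ condition of [6]. We use the following result of Hoefer et al. [8, Theorem 2 and Proposition 3]. Given nonnegative additive valuations $f_j$ and positive weights, one can compute in polynomial time an explicit lottery over complete monolevel WEF$(1,1)$ allocations $(A_j)_j$ such that
$$\mathbb E[f_j(A_j)]/w_j\ge\mathbb E[f_j(A_k)]/w_k\quad\text{for all }j,k.$$

**Theorem 6.** *For arbitrary weights, an M[agno]-WEF$(1,1)$ allocation can be computed in polynomial time. If $\min\{\lambda,\mu\}<1$, an M[agno]-WEF$(\lambda,\mu)$ allocation need not exist, even at height three with leaf-count weights.*

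*Proof.* Proceed from the root downwards. At node $p$, compute the lottery for the goods $\pi(p)$ and the valuations $\bar v_c$ of its children. Choose an allocation in its support maximizing $\sum_c\bar v_c(A_c)$.

Multiplying the displayed inequality by $w_k$ and summing over $k$ gives $\mathbb E[\bar v_c(A_c)]\ge W(c,p)\bar v_c(\pi(p))$. By (1), the chosen allocation satisfies $\sum_c\bar v_c(\pi(c))\ge\bar v_p(\pi(p))$. Induction from the leaves gives $v_j(\pi)\ge\bar v_j(\pi(j))$ for all $j$. The local WEF$(1,1)$ property now yields Definition 3.

For the second assertion, take the height-three tree of Theorem 5 with $\rho=n$, but with only two children of the root. There are $2r$ goods, and each leaf values all goods equally. In both cases below, half of the leaves under each child of the root use the value 1, and the other half use $1/r$.

Suppose that a fair allocation exists. Some child $j$ of the root has at most $r$ goods, and its sibling has at least $r$. Each good has $\bar v_j$-value at least $1/2$, so
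$$v_j(\pi)\ge(r-\lambda-\mu)/2.\tag{5}$$
Let $h$ be the number of goods of the heavy child of $j$.

If $\mu<1$, put $r=\lfloor(1+\mu)n\rfloor$ and let the light leaves use the value $1/r$. If a light leaf of $j$ is empty, its fairness condition gives $h\le\mu n+\lambda$. Otherwise $h\le r-n\le\mu n$. Thus $v_j(\pi)\le\mu n+\lambda+1$. This contradicts (5) for large $n$, since $\mu<(1+\mu)/2$.

If $\lambda<1$, put $r=\lfloor(1-\lambda)n-\mu\rfloor$ and let the light leaves use the value 1. If a light leaf of $j$ had a good, the condition of the heavy child would give $h\ge(1-\lambda)n-\mu\ge r$. Then $j$ would have more than $r$ goods. Hence $v_j(\pi)\le1$, which contradicts (5) for large $n$. ∎

## 5 Conclusion

Under additive utilities, M[agno]-WEF1 is achievable at any height when $\rho=1$. For $\rho>1$, the best worst-case factor lies between $1/(\rho+1)$ and $1/\rho$, with or without normalization. The pessimistic guarantee of [10] can always be combined with the best worst-case optimistic factor that it permits.

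Two gaps remain. We do not know whether $\alpha_j^*$ is attainable for every weight vector, since ties between dates can cost our analysis a factor of up to two. We also do not know whether the logarithmic loss in Theorem 3 is necessary when M[pess]-WEF1 is required.

## A. Missing proofs from Section 4

*Proof of Lemma 3.* Throughout, $b\ne j$ denotes a node on the path from $c$ to $j$, and $p$ is its parent.

**(1)** The case $t=0$ is trivial. For an integer $t\ge1$ and a real $z>0$, we have $\lceil tz\rceil\le t\lceil z\rceil$ and $\lfloor tz\rfloor+1\le t(\lfloor z\rfloor+1)$. Hence $K_b(ts)\le tK_b(s)$ and $K_b^+(ts)\le tK_b^+(s)$ for all integers $s\ge1$. This property is preserved under composition of increasing functions.

**(2)** We have $K_b\le K_b^+$, and the choice $c=j$ gives $\alpha_j^*\le1$. For $z>0$ we have $\lfloor tz\rfloor+1\le\lceil(t+1)z\rceil$, so $K_b^+(t)+1\le K_b(t+1)$. Composing along the path gives
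$$K^+_{c,j}(1)+1\le K_{c,j}(2)\le2K_{c,j}(1).$$
This proves the stated inequalities. If all weight ratios between distinct siblings are irrational, then $K_b^+=K_b$ for every $b$. This condition holds for almost all weights.

Always $K_b(t)\ge t/W(b,p)$, with equality if the children of $p$ have equal weights. So $\alpha_j^*=1$ when $j$ is even. Otherwise, some $c\in\mathcal T_j\setminus\{j\}$ has a strictly lighter sibling. The inequality is then strict for $b=c$ and $t=1$. Hence $K_{c,j}(1)>1/W(c,j)$, and $\alpha_j^*<1$.

**(3)** Fix $c$, and for each node $e$ on the path put $\kappa_e=W(c,e)K^+_{c,e}(1)$. Then $\kappa_c=1$. If $p$ has $d$ children, then $K_b^+(t)\le t/W(b,p)+d-1$, so
$$\kappa_p\le\kappa_b+(d-1)W(c,p).$$
Since $p$ is not the root, each sibling of $b$ has share at least $W(b,p)/\rho$. Thus $(d-1)W(b,p)\le\rho\,(1-W(b,p))$. Multiplying by $W(c,b)$ gives
$$\kappa_p-\kappa_b\le\rho\,\big(W(c,b)-W(c,p)\big).$$
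Summing along the path yields $\kappa_j\le1+\rho\,(1-W(c,j))\le1+\rho$.

**(4)** With leaf-count weights, $W(c,j)=w_c/w_j$ and $K_b(w_b)=w_p$. If $w_c=1$, it follows that $K_{c,j}(1)=w_j$. This gives the value of $\beta_j$. By the proof of (2), it also gives $W(c,j)K^+_{c,j}(1)\le2\le(\ell+3)/4$.

Suppose $w_c\ge2$. For $1\le t<w_b$, integrality of the weights gives $\lfloor tw_k/w_b\rfloor+1\le w_k$, so
$$K_b^+(t)\le t+w_p-w_b<w_p.$$
Starting from $t=1<w_c$, we obtain $K^+_{c,j}(1)\le w_j-w_c+1$. Therefore
$$W(c,j)K^+_{c,j}(1)\le\frac{w_c(w_j-w_c+1)}{w_j}\le\frac{(w_j+1)^2}{4w_j}\le\frac{\ell+3}4.\qquad∎$$
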